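# Reconstructing a Threshold-Distance Graph by Querying Pools: Optimal Bounds for DNA Physical Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

In physical mapping by multiplex PCR, two contigs react whenever they lie within a threshold distance. The hidden graph is therefore a unit circular-arc graph, of which the Hamiltonian cycle studied by Grebinski and Kucherov is the simplest case. We determine, up to constant factors, the worst-case adaptive complexity of this problem in their four query models, assuming that the circle is longer than four thresholds.

Consider graphs with $n$ vertices, at most $\tau$ pairs of twins, and independence number at most $\alpha$, where $8\le\alpha\le n$. The complexity is $\Theta(n\log n+\tau)$ for yes/no queries and $\Theta(n)$ for counting queries. It is $\Theta(n\log n+\min\{n^2,\alpha(n+\tau)\})$ for queries of either kind and of constant size. Deterministic polynomial-time algorithms attain these bounds. In particular, whenever the answers determine the order of the contigs, $O(n\log n)$ yes/no queries find it, even if the graph has quadratically many edges. We also give the tight randomized bound for yes/no queries of every size, and an upper bound under independent errors.

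**Keywords:** physical mapping, group testing, graph reconstruction, unit circular-arc graphs, nuts and bolts.

## 1 Introduction

### 1.1 Biological Motivation

A physical map records the order of a collection of DNA fragments, called contigs, along a genome. In the multiplex PCR method, the primers of several contigs are pooled in one reaction. A product appears if two of these contigs are close to each other. The goal is to obtain the map from few reactions.

Grebinski and Kucherov [13] gave asymptotically optimal strategies under the simplification that a contig reacts only with its two immediate neighbors. They closed their paper by naming two features of real experiments that this leaves out. First, a contig reacts with every contig within the reach of the polymerase. Second, reactions sometimes give wrong answers.

The first feature changes the nature of the problem. A Hamiltonian cycle can be found edge by edge. Once contigs have many neighbors, there are too many edges for this, and most large pools are positive and reveal nothing. We show that the map can nevertheless be found at the cost of sorting. We then turn to errors.

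### 1.2 Mathematical Formulation

As in [13], contigs are reduced to points. We take the threshold as the unit of length.

> A set $V$ of $n$ points, possibly coinciding, lies on a circle of length $L>4$. The positions and $L$ are unknown. The *proximity graph* $G$ joins two points if their distance is at most 1. Determine $G$ with as few queries as possible.

The assumption $L>4$ is in force throughout. Proximity graphs include the $d$-th power of a Hamiltonian cycle for $n>4d$. They also include all unit interval graphs, which correspond to linear genomes.

We use the four models of [13]. A query is a set of vertices, also called a *pool*.

- **Multi-vertex model.** The answer says whether the pool contains an edge of $G$.
- **Quantitative multi-vertex model.** The answer is the number of edges in the pool.
- **$k$-vertex** and **quantitative $k$-vertex models.** These are the same, with pools of at most $k$ vertices, $k\ge2$.

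In [13], $k$ is a constant. We also let it grow, so the multi-vertex model is the case $k=n$.

Put $M(x,y)=1$ if $x$ and $y$ are equal or adjacent, and $M(x,y)=0$ otherwise. Let $N[x]=\{y:M(x,y)=1\}$. A vertex $y$ *separates* $u$ and $v$ if $M(u,y)\ne M(v,y)$. Distinct vertices with no separator are *twins*. We write $\tau$ for the number of unordered pairs of twins and $\alpha$ for the independence number of $G$. Our algorithms know neither parameter.

**Lemma 1** *Let $A\subseteq V$ lie in an arc of length 2, and order $A$ along this arc.*

*(a) For every $y\in V$, the function $M(\cdot,y)$ is monotone on $A$. In particular, it is non-constant on at most one of any family of disjoint intervals of $A$.*

*(b) Cut $A$ into intervals and choose a representative in each. The values of $M(\cdot,y)$ at the representatives determine it outside at most two intervals, which we call* open *for $y$. If these values are all equal, the open intervals are the first and the last.*

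*(c) Let $y$ and $y'$ each separate a given pair in $A$. Then $M(\cdot,y)$ and $M(\cdot,y')$ increase in the same direction if and only if both $(0,0)$ and $(1,1)$ occur as their joint values on the vertices of these pairs.*

**Proof:** Since $L>4$, two arcs of length 2 are disjoint or meet in one arc containing an end of each. This gives (a). For (b), if the value changes between two consecutive representatives, only their intervals are in doubt. Otherwise only the two extreme intervals are. For (c), look at the first and the last of the vertices involved, and note that functions of opposite directions cannot take both joint values. □

By (c), vertices of $A$ with known neighborhoods can be sorted, up to reversal and the order of twins. Indeed, we complement some of the functions $M(\cdot,y)$ so that all non-constant ones have the same direction, and sort by their sum.

The next lemma relates the graph to the map. For points on a line it goes back to Roberts [18].

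**Lemma 2** *If $G$ is connected and has no twins, the cyclic order of the points can be computed from $G$, up to reflection. If $G$ has twins and $n\ge5$, it does not determine this order.*

**Proof:** Let $u,v$ be adjacent and let $w$ be a third vertex. If $w$ lies on the short arc between them, Lemma 1(a) gives
$$N[u]\cap N[v]\subseteq N[w]\subseteq N[u]\cup N[v].$$
Conversely, these inclusions make $u,v,w$ pairwise adjacent, so the three lie in an arc of length 1. If the middle one were $v$, say, the inclusions would also hold with $v$ and $w$ exchanged. This would give $N[v]=N[w]$. In the absence of twins we can therefore recognize all consecutive pairs whose gap is at most 1. Connectivity allows at most one longer gap, so these pairs give the order.

For the second claim, exchanging two twins preserves $G$ and changes the cycle. □

### 1.3 Summary of the Results

Figure 1 lists our bounds. The upper bounds hold for every proximity graph. The lower bounds hold for the worst graph with independence number at most $\alpha$ and at most $\tau$ twin pairs, for all $8\le\alpha\le n$ and $0\le\tau\le n^2$. They also apply to randomized algorithms.

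| Model | Complexity | Algorithm |
|---|---|---|
| multi-vertex | $\Theta(n\log n+\tau)$ | deterministic |
| quantitative multi-vertex | $\Theta(n)$ | deterministic |
| both $k$-vertex models, $k$ constant | $\Theta(n\log n+\min\{n^2,\alpha(n+\tau)\})$ | deterministic |
| $k$-vertex, any $k$, no twins | $\Theta(n\log n+\alpha n/k^2)$ | deterministic |
| $k$-vertex, any $k$ | $\Theta(n\log n+\tau+\min\{n^2,\alpha(n+\tau)\}/k^2)$ | randomized, always correct |

Figure 1: Query complexity of proximity graphs

A Hamiltonian cycle has $\tau=0$ and $\alpha=\lfloor n/2\rfloor$. The upper bounds for the four models of [13] are thus special cases, up to constant factors.

Later work treated matchings [2] and arbitrary graphs with $m$ edges. For the latter, Angluin and Chen [4] use $O(m\log n)$ yes/no queries, and Choi and Kim [8] use $O(m\log(n^2/m)/\log m)$ counting queries. To our knowledge, no better general bounds were available for proximity graphs. Both are nearly quadratic or worse when the graph is dense. Active seriation [7] also seeks a hidden order, but from noisy pairwise similarities under a separation condition.

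The dense case is close to the problem of matching nuts and bolts [3]. Its known optimal deterministic solutions rest on elaborate comparator networks [6, 14]. Goswami and Jacob [12] gave randomized algorithms for the variant without matching pairs. A randomized $O(n\log n)$ bound is now also known for sorting with a given set of allowed comparisons that includes all consecutive pairs [19]. In our problem we are not told which vertices can be compared. Our main tool, Lemma 5, splits a set at a cost proportional to the information gained, without first finding a good pivot.

## 2 Multi-vertex and $k$-vertex Models

### 2.1 Lower Bound

Let $\mathcal P(n,a,t)$ be the class of proximity graphs on $V$ with $\alpha\le a$ and $\tau\le t$. The following is proved in Appendix 1.

**Theorem 1** *Let $8\le a\le n$ and $0\le t\le n^2$. Suppose an algorithm in the $k$-vertex model reconstructs each graph of $\mathcal P(n,a,t)$ with probability at least $2/3$. Then on some graph of the class its expected number of queries is*
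$$\Omega\big(n\log n+t+\min\{n^2,a(n+t)\}/k^2\big).$$
*The bound $\Omega(n\log n+an/k^2)$ holds already for the connected graphs of the class that have no twins.*

A counting query on $k$ vertices can be replaced by $\binom k2$ pair queries. For constant $k$, the theorem therefore applies to the quantitative $k$-vertex model as well.

### 2.2 Clusters

A *search* locates the change, if there is one, in a monotone sequence of at most $n$ answers. It costs $O(\log n)$ queries, and we count searches separately from other queries.

Two searches find an edge in a positive pool. The first finds the last vertex $v$ of the shortest positive prefix. The second finds the shortest prefix that is positive together with $v$.

Two sets *touch* if they are equal or are joined by an edge. Put $\Delta=36$ and $h=\lfloor k/2\rfloor$.

**Lemma 3** *With $O(n)$ searches and $O(n+\alpha n/k^2)$ other queries, $V$ can be partitioned into at most $4\alpha$* clusters *such that each cluster lies in an arc of length 2 and touches at most $\Delta$ clusters.*

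**Proof:** Maintain two independent sets $I$ and $B$, initially empty. For each vertex $v$, query $B\cup\{v\}$. If the answer is positive, find a neighbor of $v$ in $B$ and make it the parent of $v$. Otherwise add $v$ to $B$.

Whenever $|B|=h$, and once more at the end, cut $I$ into $\lceil |I|/h\rceil$ blocks of at most $h$ vertices. For each block $I'$, as long as $B\cup I'$ is positive, find an edge $uc$ with $u\in B$ and $c\in I'$. Make $c$ the parent of $u$, and delete $u$ from $B$. After the last block, move what remains of $B$ to $I$. These operations use at most $n$ positive queries and $(n/h+1)(\alpha/h+1)$ negative ones in all.

Following parents leads from every vertex to a root in $I$ at distance at most 2. The vertices with a given root lie in an arc of length 4, so an independent set among them has at most four elements. With at most four pair queries per vertex, choose a maximal such set greedily and assign every other vertex to a neighbor in it. This gives at most four clusters per root.

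The roots of touching clusters are at distance at most 5. At most nine roots lie within this distance of a given root. □

We keep a list of *recorded* pairs of clusters that are known to touch. Initially each cluster is recorded with itself. Two vertices are *linked* if their clusters form a recorded pair. Only $O(n)$ pairs are ever recorded. We may therefore spend $O(1)$ searches and queries on each new record, and we omit this cost from now on.

**Lemma 4** *Let $P$ and $Q$ each contain at most one vertex of each cluster, with $p=|P|\ge1$ and $q=|Q|$. A procedure* EDGES$(P,Q)$ *finds all edges between $P$ and $Q$, and records their clusters, with $O(p+q/k+pq/k^2)$ queries.*

**Proof:** Cut $P$ and $Q$ into the fewest pieces of size at most $h$. Color each piece with $\Delta$ colors so that linked vertices get different colors, and query each color class. A positive answer yields a new record, and we then redo that piece. This cuts $P$ into $O(1+p/k)$ independent blocks and $Q$ into $O(1+q/k)$ independent blocks.

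Take blocks $P'\subseteq P$ and $Q'\subseteq Q$. Query $Q'$ together with the vertices of $P'$ linked to no vertex of $Q'$. Then query each other vertex $u\in P'$ together with the vertices of $Q'$ not linked to $u$. A positive answer again yields a new record, and we repeat that query with updated sets.

Each $u$ needs a query of its own for at most $\Delta$ blocks $Q'$. At the end, every pair in $P\times Q$ is linked or has been in a negative pool. Query the at most $\Delta p$ linked pairs individually. □

### 2.3 Splitting without a Pivot

We shall sort each cluster. Quicksort would need a vertex that separates a given interval near its middle, and it is not clear how to find one deterministically at linear cost. It is much easier to find many disjoint pairs, each with a separator of its own. The next lemma shows that this is enough.

**Lemma 5** *Let $X$ be an interval of a cluster. Let $\{a_i,b_i\}$ be disjoint pairs in $X$, each with a known separator $y_i$. A procedure* SPLIT *cuts $X$ into intervals $X_1,\dots,X_r$, none of which contains one of the pairs, and lists them in order up to reversal. Its number of pair queries is*
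$$O\Big(\sum_j |X_j|\log\frac{2|X|}{|X_j|}\Big).$$

**Proof:** By Lemma 1(c), $O(1)$ queries give the direction of each $y_i$ relative to $y_1$. Each $y_i$ then defines a *cut* of $X$, and one query tells on which side of it a vertex lies.

We maintain an ordered list of cuts, which divide $X$ into *gaps*. Initially $X$ is the only gap. The gaps are also kept in a second list, ordered by recency of use.

```
SPLIT(X)
1  for each i
2      locate the gap of a_i, then the gap of b_i
3      if they coincide, cut this gap in two by y_i
4  locate the gap of every vertex of X
```

In line 3 the cut falls between $a_i$ and $b_i$, so its place among the earlier cuts is known. After step $i$, the vertices $a_i$ and $b_i$ are in different gaps. The final gaps are thus the required intervals.

A located gap moves to the front of the recency list, and so do both halves of a gap that is cut. To locate a vertex, give weight $1/\ell^2$ to the gap of rank $\ell$ in that list. Choose a gap such that the candidates on either side of it carry at most half of the weight of all candidates. Query its two boundaries, and repeat on the appropriate side. The total weight is below 2, so a gap of rank $\ell$ is found with $O(1+\log\ell)$ queries.

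We now use the move-to-front analysis of [5]. Number the location calls $1,\dots,T$, where $T\le2|X|$. Consider a call for a vertex of the final interval $X_j$. Let $\delta$ be the time since the previous call for a vertex of $X_j$, or since time 0 if there was none. After that earlier moment and any cut made then, the gap containing $X_j$ had rank at most 2. Each call in between raised its rank by at most 2. The present call therefore costs $O(1+\log\delta)$.

There are between $|X_j|$ and $2|X_j|$ calls for $X_j$, and their values of $\delta$ sum to at most $T$. Concavity of the logarithm gives the bound. □

To find the pairs we use expanders, as is customary for nuts and bolts [3].

**Lemma 6** *For all $\nu$ and $d\ge3$, one can construct in polynomial time a bipartite multigraph $\Gamma(\nu,d)$ with the following properties. Both sides are $\{1,\dots,\nu\}$, all degrees are at most $d$, and any sets $U,W$ on opposite sides with $|U||W|\ge4\nu^2/d$ are joined by an edge.*

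**Proof:** For $d\ge\nu$ take the complete bipartite graph. Otherwise take a $d$-regular bipartite multigraph whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}$. Such graphs exist for all sizes and degrees [16], and can be constructed in polynomial time [10]. By the expander mixing lemma, the number of edges between $U$ and $W$ is at least
$$d|U||W|/\nu-2\sqrt{(d-1)|U||W|}>0.\qquad\square$$

### 2.4 The Algorithm

Twins within a cluster are consecutive by Lemma 1(a), and permuting them does not affect that lemma. We fix the following order on each cluster. Its twin classes are ordered along the arc, in the direction that the algorithm adopts when it first subdivides the cluster. Each class is ordered by label.

The algorithm runs in rounds with scales $s=n,\ \frac{23}{24}n,\ (\frac{23}{24})^2n,\dots$, as long as $s\ge2$. It maintains the following invariant.

> At the start of a round, each cluster is cut into intervals of size at most $s$, called *cells*, and the order of these cells is known.

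Initially each cluster is one cell. A cell is *big* if it has more than $s/2$ vertices. A big cell is *served* once we hold at least $s/24$ disjoint pairs in it, each with a known separator.

```
ROUND(s)
1  group the cells into chunks and choose representatives
2  find the neighborhoods of all representatives
3  for each big cell, serve it by a representative or list candidate separators
4  test the candidates along expanders of doubling degree
5  split the served cells and sort the other big cells directly
```

**Step 1.** In a cluster with at least $s$ vertices, group consecutive cells into *chunks*. Close a chunk as soon as it has at least $s$ vertices, and add any remainder to the last chunk. Chunk sizes then lie in $[s,3s)$. Choose a representative in each chunk. A smaller cluster forms a single chunk, which has no representative and is open for every vertex.

The *end zone* of a cluster is the union of its first and last chunks. Number the vertices of each end zone arbitrarily, and let $T_j$ be the set of $j$-th vertices. Thus $T_j$ is empty for $j\ge6s$. Let $z_s$ be the total size of the end zones, and let $p_s$ be the number of clusters with more than $s/2$ vertices. Then
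$$z_s\le\min\{n,24\alpha s\},\qquad p_s\le\min\{4\alpha,2n/s\}.\tag{1}$$

To *sweep* a set $P$ of $p\ge1$ vertices from distinct clusters is to call EDGES$(P,T_j)$ for all nonempty $T_j$. This costs
$$O(ps+z_s/k+pz_s/k^2)=O\big(ps(1+\alpha/k)\big).\tag{2}$$
A vertex with a neighbor in another cluster is adjacent to the first or the last vertex of that cluster. After the sweep, every $x\in P$ is therefore linked to all its neighbors.

**Step 2.** Sweep the set of first representatives of the clusters, and then the set of last representatives. By Lemma 1(a), a vertex adjacent to some representative of a cluster is adjacent or equal to the first or the last one. So every representative is now linked to all its neighbors.

If a vertex $x$ is linked to all its neighbors, we can *expose* it, that is, find $N[x]$, with $O(1)$ searches and $O(s)$ other queries. In each cluster recorded with that of $x$, search along the representatives and then query $x$ against the open chunks. Expose every representative in this way.

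**Step 3.** Let $X$ be a big cell of a cluster $A$, and put $g=\lceil|X|/3\rceil$. Let $X_-$ consist of the first $g$ vertices of $X$, and $X_+$ of the last $g$. These sets are disjoint, since $|X|\ge2$. Put $u=\max X_-$ and $v=\min X_+$. The interval $[u,v]$ is the *core* of $X$. It has at least two vertices, and more than $s/6$. Let $\sigma_X$ be the number of separators of $u$ and $v$. The algorithm knows neither the core nor $\sigma_X$.

A representative $y$ separates $u$ and $v$ exactly when $M(\cdot,y)$ takes each value at least $g$ times on $X$. We can check this without queries. If it happens, $y$ supplies $g$ disjoint pairs and $X$ is served.

Otherwise, for each representative $y$, both $M(u,y)$ and $M(v,y)$ equal the majority value of $M(\cdot,y)$ on $X$. Hence $u$ and $v$ have the same open chunks, we know which these are, and all separators of $u$ and $v$ lie in them. In a cluster not recorded with $A$, the open chunks form the end zone, since no representative there has a neighbor in $A$.

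Call $X$ *outer* if it lies in the end zone of $A$, and *inner* otherwise. Let $Y_X$ be the union of the open chunks in the clusters recorded with $A$. If $X$ is inner, keep in $Y_X$ only the vertices that separate the representatives $x^-,x^+$ of the two chunks next to the chunk of $X$. This takes no queries.

A separator of $u$ and $v$ also separates $x^-$ and $x^+$, so its cluster is recorded with $A$. We conclude:

- if $X$ is inner, all separators of $u$ and $v$ lie in $Y_X$;
- if $X$ is outer, the separators in any one cluster all lie in $Y_X$ or all lie in the end zone of that cluster.

Put $\nu=\lceil6\Delta s\rceil$, so that $|Y_X|\le\nu\le7\Delta s$. Let $\mu_X=|Y_X|$ for an inner cell, and $\mu_X=\nu$ for an outer cell.

**Step 4.** Put $c=672\Delta^2$. For each unserved big cell, list $X$ as $x_1,x_2,\dots$ in any order. If $Y_X$ is nonempty, list it cyclically as $y_1,\dots,y_\nu$. For $d=4,8,16,\dots$, up to the first power of two that is at least $c\nu$, do the following for the big cells still unserved.

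1. For every such cell and every edge $(i,j)$ of $\Gamma(\nu,d)$, query $\{x_i,y_j\}$ if both vertices exist.
2. Divide the outer cells into 12 batches, each with at most one cell per cluster. For every batch and every edge $(i,j)$, let $P$ consist of the vertices $x_i$ of its cells. Call EDGES$(P,T_j)$ if both sets are nonempty.
3. In each cell, choose a maximal family of disjoint pairs that are known to have a separator. If it has at least $s/24$ pairs, the cell is served.

**Lemma 7** *If $\sigma_X\ge1$, then $X$ is served no later than the first iteration with $d\ge c\mu_X/\sigma_X$.*

**Proof:** Call an index $j$ *good* if $y_j$ separates $u$ and $v$, or if $X$ is outer and $T_j$ contains such a separator. An inner cell has at least $\sigma_X\lfloor\nu/\mu_X\rfloor$ good indices. For an outer cell, one of the clusters touching $A$ contains at least $\sigma_X/\Delta$ separators, and these give distinct good indices. In both cases at least $\sigma_X\nu/(\Delta\mu_X)$ indices are good.

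Suppose that the maximal family has fewer than $s/24$ pairs. Then more than $s/12$ vertices of $X_-$ are unused, and likewise for $X_+$. By Lemma 6, fewer than $48\nu^2/(ds)\le336\Delta\nu/d$ indices $j$ have no neighbor $i$ in $\Gamma(\nu,d)$ with $x_i$ unused and in $X_-$. The same holds for $X_+$.

By the choice of $d$, some good index has neighbors of both kinds. Its separator has been tested against an unused vertex of $X_-$ and an unused vertex of $X_+$, and it separates them. This contradicts maximality. □

**Step 5.** Apply SPLIT to every served cell. Each resulting interval misses a vertex of every pair, so it has at most $23s/24$ vertices.

An unserved big cell has $\sigma_X=0$, by Lemma 7. For each of its vertices $x$, sweep $\{x\}$ and expose $x$. Then sort the cell into singletons, as described after Lemma 1.

In both cases the new list must be aligned with the other cells of the cluster, if there are any. One query of a vertex that is non-constant on $X$ against a vertex of another cell does this. A cell consisting only of twins is ordered by label and needs no alignment. The invariant now holds for the next round.

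After the last round all cells are singletons. Run Steps 1 and 2 once more, with $s=1$. Every vertex is then a representative, so we obtain $G$.

### 2.5 Complexity

Put $C=10^5$. Call a cell $X$ that enters Step 4 *costly* if $\mu_X\ge C\sigma_X$. Appendix 2 shows that such cells are paid for by twins.

**Lemma 8** *Summed over the costly cells of all rounds, each with the scale $s$ of its round,*
$$\sum_X \frac{s^2}{\max\{\sigma_X,1\}}=O(\tau).$$

We now add up the costs.

*Searches.* Step 2 makes $O(n/s)$ searches per round. Step 5 exposes each vertex at most once in the whole run. Together with Lemma 3 and the new records, this gives $O(n)$ searches.

*Splitting.* By Lemma 5, a vertex that passes from $X$ to $X_j$ pays $O(1+\log(|X|/|X_j|))$. The logarithms telescope and there are $O(\log n)$ rounds. The total is $O(n\log n)$.

*Step 2 and the iterations with $d\le2cC$.* An iteration of Step 4 uses each $T_j$ in at most $12d$ calls, and makes $O(ds)$ pair queries per cell. By (1) and (2), this work costs $O(n+p_sz_s/k^2)$ per round. We have $p_sz_s=O(\min\{\alpha^2s,n^2/s\})$. Summing geometric series on both sides of $s=n/\alpha$ gives $\sum_sp_sz_s=O(\alpha n)$. The total is $O(n\log n+\alpha n/k^2)$.

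*Later iterations and direct sorting.* By Lemma 7 these involve only costly cells, and a costly cell takes part only while $d=O(s/\max\{\sigma_X,1\})$. By (2), an iteration costs $O(ds(1+\alpha/k))$ per cell. Direct sorting occurs only when $\sigma_X=0$, and costs $O(s^2(1+\alpha/k))$. By Lemma 8 the total is $O(\tau(1+\alpha/k))$.

We have proved our main result.

**Theorem 2** *For every $k\ge2$, a deterministic polynomial-time algorithm reconstructs any proximity graph (with $L>4$) in the $k$-vertex model using*
$$O\big(n\log n+\tau+\alpha n/k^2+\alpha\tau/k\big)$$
*queries. In the multi-vertex model this is $O(n\log n+\tau)$.*

For constant $k$, the bound in Figure 1 follows by stopping after $n^2$ queries and then querying all pairs. Combining the theorem with Lemma 2 gives the following.

**Corollary 1** *If a proximity graph determines the cyclic order of its points up to reflection, this order can be found deterministically with $O(n\log n)$ yes/no queries. Any pool size $k\ge\max\{2,\sqrt{\alpha/\log n}\}$ suffices.*

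A *half graph* has sides $a_1,\dots,a_m$ and $b_1,\dots,b_m$, with $a_i$ adjacent to $b_j$ exactly when $j\le i$. Learning it amounts to sorting perfectly interleaved nuts and bolts. Komlós, Ma and Szemerédi [14] state that their algorithm, based on the AKS sorting network, extends to this case. Mande, Sanyal and Zamaraev [15] report that they could not verify this, and tabulate $O(n^2)$ as the deterministic upper bound. We obtain an independent proof.

**Corollary 2** *A half graph with known sides and unknown labeling can be reconstructed deterministically with $O(m\log m)$ pair queries.*

**Proof:** Add a dummy vertex $a_0$ and make each side a clique. The result is the proximity graph of the points $a_i=i/m$ and $b_j=1+j/m$ on a long circle. It has $\tau=0$ and $\alpha=2$. Apply Theorem 2 with $k=2$. □

## 3 Quantitative Multi-vertex Model

Each class $\mathcal P(n,a,t)$ of Theorem 1 contains at least $(n-1)!/2$ graphs (see Appendix 1). A counting query has at most $n^2$ answers, so $\Omega(n)$ queries are needed. We show that this bound is attained, with or without twins.

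Let $f(S)$ be the number of edges in $S$, and let $e(P,Q)$ count the adjacent ordered pairs in $P\times Q$. Four queries compute
$$e(P,Q)=f(P\cup Q)-f(P\setminus Q)-f(Q\setminus P)+f(P\cap Q).$$

We use two known constructions, both of polynomial time.

- A vector in $\{0,\dots,w\}^m$ can be recovered from $O(m\log(w+1)/\log m)$ subset sums of its entries [13, Theorem 6].
- There is a family of $O(\log n)$ subsets of $\{1,\dots,n\}$ such that, for any index and any ten or fewer other indices, some member contains the first and none of the others [17].

We compose them in the manner of [13, Section 3].

**Lemma 9** *Let $(P_i)$ and $(Q_j)$ each be a family of disjoint nonempty vertex sets. Suppose there are at most $m$ sets $P_i$, where $m\ge\sqrt n$. Suppose also that, for each $i$, at most ten of the numbers $e(P_i,Q_j)$ are nonzero and their sum is at most $w$. Then $O(m\log(w+1))$ queries find all pairs with $e(P_i,Q_j)>0$.*

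**Proof:** For each member of the second construction, let $Q$ be the union of the corresponding sets $Q_j$. Recover the vector $(e(P_i,Q))_i$ by the first construction. Each subset sum is one value of $e$. Now $e(P_i,Q_j)>0$ exactly when $e(P_i,Q)>0$ for every member containing $j$. Since $\log n=O(\log m)$, the bound follows. □

```
RECONSTRUCT-BY-COUNTING
1  find a maximal independent set I and attach every other vertex to a neighbor in I
2  cut each resulting group into at most two parts, each in an arc of length 1
3  find which parts touch
4  recover the edges between touching parts from degrees
```

**Step 1.** The set $I$ is built greedily with $n$ queries. A vertex has at most two neighbors in $I$. Lemma 9, applied to singletons, finds them all with $O(n)$ queries.

**Step 2.** Let $A$ be a group, placed in $[-1,1]$ with its element of $I$ at 0. Find a vertex $x\in A$ that minimizes $e(\{x\},A)$, and cut $A$ into $A\cap N[x]$ and $A\setminus N[x]$. This takes $O(|A|)$ queries.

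By symmetry assume $x\le0$, and let $z$ be the leftmost vertex of $A$. Then $A\cap N[x]$ contains $A\cap N[z]=A\cap[z,z+1]$, and minimality gives equality. The other part lies in $(0,1]$. So both parts lie in arcs of length 1 and are cliques.

At most five elements of $I$ are within distance 3 of a given one. Each part therefore touches at most ten parts.

**Step 3.** For each $j\le\log_2n$, apply Lemma 9 to the parts of size in $[2^j,2^{j+1})$ against the parts of size below $2^{j+1}$. We may take $m=\lceil\max\{n/2^j,\sqrt n\}\rceil$ and $w=10\cdot4^{j+1}$. The total cost is
$$O\Big(\sum_j(j+1)\max\{n/2^j,\sqrt n\}\Big)=O(n).$$

**Step 4.** Let $P\subseteq[a,a+1]$ and $Q\subseteq[b,b+1]$ be distinct touching parts. Choose coordinates so that $0\le b-a\le L/2$. For $x\in P$ and $y\in Q$,
$$-1\le y-x\le L/2+1<L-1.$$
Hence $x$ and $y$ are adjacent exactly when $y-x\le1$, and the neighborhoods between $P$ and $Q$ are nested.

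Thus $x$ is adjacent to the $e(\{x\},Q)$ vertices $y\in Q$ with the largest values of $e(P,\{y\})$. Vertices with equal values have the same neighbors in $P$, so there is no ambiguity. The degrees cost $O(|P|+|Q|)$ queries, which sums to $O(n)$ over all touching pairs.

**Theorem 3** *A deterministic polynomial-time algorithm reconstructs any proximity graph (with $L>4$) using $O(n)$ queries in the quantitative multi-vertex model.*

## 4 Growing Pools and Erroneous Answers

For growing $k$, the term $\alpha\tau/k$ in Theorem 2 can exceed the lower bound. Randomization closes this gap, and also leads to an algorithm that tolerates errors. We start from the clusters of Lemma 3.

**Lemma 10** *Let $S\subseteq V$. Suppose the part of each cluster in $S$ is cut into intervals (cells) whose order is known, and let $\omega$ be the sum of the squares of the cell sizes. Then $G[S]$ can be found with $O(|S|)$ searches and $O(\omega+\min\{|S|^2,\alpha\omega\}/k^2)$ other queries.*

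**Proof:** Here the end zone of a cluster is the union of its first and last cells. Let $T_i$ be the set of $i$-th vertices of the end zones, and put $q_i=|T_i|$. Call EDGES$(T_i,T_j)$ for all $i\ge j$ with $q_i>0$.

Applying Lemma 1(a) twice shows that two clusters joined by an edge of $G[S]$ are joined by an edge between their end zones. All such pairs of clusters are therefore recorded.

Let $m$ be the largest size of an end zone and $z$ their total size. The squares of these sizes sum to at most $2\omega$. Hence $m^2\le2\omega$, $\sum_i iq_i\le2\omega$ and $z^2\le\min\{|S|^2,8\alpha\omega\}$. By Lemma 4, and since $mz/k\le m^2+z^2/k^2$, the calls cost
$$O\Big(\sum_i iq_i+mz/k+z^2/k^2\Big)=O(\omega+z^2/k^2).$$

Choose a representative in each cell. For each $x\in S$, search along the representatives of every cluster recorded with that of $x$. A pair remains undetermined only if it is linked and each of its vertices lies in a cell open for the other. Query these pairs, and charge each to the vertex whose cell is larger. A vertex of a cell $X$ is charged at most $2\Delta|X|$ times, so this costs $O(\omega)$. □

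We apply the lemma to nested random samples, in the spirit of Clarkson and Shor [9]. Let $S_0=V$, and obtain $S_{j+1}$ by keeping each vertex of $S_j$ independently with probability $1/2$.

```
RECONSTRUCT-BY-SAMPLING
for j from the last nonempty sample down to 0
1  in each cluster, sort the vertices of S_{j+1} into twin classes of G[S_{j+1}]
2  choose a separator in S_{j+1} for every two consecutive classes
3  locate each vertex of S_j among the cuts of its cluster, by one search
4  apply Lemma 10 to S_j and the resulting cells
```

Lines 1 and 2 need no queries, by Lemma 1(c). Let $\omega_j$ be the value of $\omega$ in line 4.

**Lemma 11** $\mathbb E\,\omega_j=O(2^{-j}(n+\tau))$.

**Proof:** Put $p=2^{-j}$. Let $K_1<K_2<\cdots$ be the twin classes of $G$ restricted to one cluster. Take distinct vertices $u\in K_a$ and $v\in K_b$ with $a\le b$, and put $r=\lfloor(b-a-2)/3\rfloor$. If $r\ge1$, consider three sets:

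- $K_{a+1}\cup\dots\cup K_{a+r}$;
- $K_{b-r}\cup\dots\cup K_{b-1}$;
- the vertices other than $u,v$ that separate $K_{a+r}$ from $K_{b-r}$.

Different pairs of consecutive classes have different separators. The third set therefore has at least $b-a-2r-2\ge r$ elements, and the first two also have at least $r$. If $S_{j+1}$ meets all three, some cut falls between $u$ and $v$.

The probability that $u$ and $v$ belong to one cell of $S_j$ is thus at most $3p^2(1-p/2)^r=O(p^2e^{-p(b-a)/6})$. The last bound is trivial when $r\le0$.

Sum over $u,v$, using $2|K_a||K_b|\le|K_a|^2+|K_b|^2$. This gives $O(p\sum_a|K_a|^2)$ per cluster, and $O(p(n+2\tau))$ in all. The terms with $u=v$ add $pn$. □

Since $\sum_j\mathbb E|S_j|=O(n)$ and $\sum_j\mathbb E|S_j|^2=O(n^2)$, the algorithm makes, in expectation, $O(n)$ searches and $O(R)$ other queries, where
$$R=n+\tau+\min\{n^2,\alpha(n+\tau)\}/k^2.$$

Now suppose that every answer, including the answer to a repeated query, is flipped independently with a fixed known probability $\eta<1/2$. Feige, Raghavan, Peleg and Upfal [11] show that a search can then be done with $O(\log(n/\varepsilon))$ queries and failure probability $\varepsilon$. Take $\varepsilon=n^{-8}$. Replace every other query by the majority of $O(\log n)$ repetitions, with the same failure probability. Abort after $n^4$ such operations, or if an inconsistency appears.

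The error-free run has $O(n^2)$ operations in expectation, so it is aborted with probability $O(n^{-2})$. The noisy run departs from it with probability $O(n^{-6})$, which adds only $o(1)$ to the expected cost.

**Theorem 4** *For every $k\ge2$, a randomized algorithm that is always correct reconstructs any proximity graph (with $L>4$) in the $k$-vertex model using $O(n\log n+R)$ expected queries. Under independent errors of fixed known probability below $1/2$, $O(R\log n)$ expected queries give the graph with probability $1-O(n^{-2})$.*

The first bound matches Theorem 1 for all $k$. The second is $O(n\log n)$, and hence optimal, when $\tau=O(n)$ and $k\ge\sqrt\alpha$.

## 5 Practical Aspects

The term $\tau$ is harmless for contigs placed independently and uniformly. Two points at distance $x\le1$ are twins exactly when the other points avoid a set of length $2x$. Hence
$$\mathbb E\,\tau=\binom n2\int_0^1\frac2L\Big(1-\frac{2x}{L}\Big)^{n-2}dx\le\frac n2 .$$
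For such placements, at any density, the proximity graph is found with $O(n\log n)$ expected multi-vertex queries. This remains true, with high probability of success, under independent errors.

The constants in Section 2 are very large, and we have made no computer experiments. The algorithm of Section 4 needs no expanders and is the more natural candidate for implementation.

Some restriction on $L$ is unavoidable. For $L$ slightly above 2, the graph can be the complement of a perfect matching. It has no twins, but only pair queries are informative in the yes/no models, and $\Omega(n^2)$ of them are needed [1].

We have not determined whether a deterministic algorithm can replace $\alpha\tau/k$ by $\alpha\tau/k^2$. Nor do we give tight bounds for counting queries of intermediate size, or for errors combined with small pools or many twins.

## Appendix 1

**Proof of Theorem 1.** We may assume that $n$ is large.

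*Powers of a cycle.* Put $d=\lceil n/a\rceil<n/4$. Place the vertices in an unknown order, with spacing $1/d$, on a circle of length $n/d>4$. The graph is connected, has no twins, and has $\alpha\le n/(d+1)\le a$. By Lemma 2 we obtain $(n-1)!/2$ different graphs.

Stop the algorithm at ten times its worst-case expected cost. We can then fix its random bits so that it succeeds on at least half of these graphs. It thus has at least $(n-1)!/4$ different runs on them, which gives $\Omega(n\log n)$.

Next suppose that this deterministic algorithm makes at most $Q=\lfloor\gamma n^2/d\rfloor$ queries, all on pairs, where $\gamma=e^{-7}/6$. Call a vertex *new* until it has appeared in a positive query. Call a query *fresh* if it is positive and contains a new vertex. We encode a run by the following data:

- the times of its $p$ fresh queries;
- for each of them, the offset between the two positions, with $2d$ choices;
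- for each of them that has two new vertices, the position of the first, with $n$ choices.

The third item occurs at most $\min\{p,n-p\}$ times. These data determine the run. Indeed, a query that is not fresh is negative if it contains a new vertex, and otherwise both positions are known. The number of runs is therefore at most
$$\sum_{p\le n}\binom Qp(2d)^p\,n^{\min\{p,n-p\}}\le\sum_{p\le n}\frac{(2\gamma n)^p}{p!}\,n^{\min\{2p,n\}}.$$
The terms with $p<n/3$ sum to at most $e^{2\gamma n}n^{2n/3}$. Every other term is at most $(6e\gamma)^pn^n\le e^{-2n}n^n$. The total is $o((n-1)!)$, a contradiction.

So $\Omega(n^2/d)=\Omega(an)$ pair queries are needed. Replacing each pool by its pairs gives $\Omega(an/k^2)$. This proves the last assertion of the theorem, and the whole theorem when $t<n$.

*Twins.* Let $t\ge n$. We hide a single edge or non-edge, as in the one-inversion instance of [12]. For $b=1$ or $b=\lfloor a/4\rfloor$, put
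$$r=\big\lfloor\min\{\sqrt{t/b},\ n/(2b)\}\big\rfloor\ge2.$$
Let $G_b$ consist of $b$ disjoint cliques of size $r$ and one further component. That component is formed by the remaining $m\ge n/2$ points, equally spaced from one end to the other of a segment of length 2. It is the $\lfloor(m-1)/2\rfloor$-th power of a path, which has no twins and has independence number 2. Thus $G_b\in\mathcal P(n,a,t)$.

Deleting one edge of the clique of $G_1$ keeps the graph in the class: place the two ends at 0 and 2, and the rest of the clique at 1. A yes/no query detects this change only if that edge is the only edge in the pool.

When run on $G_1$, the algorithm must, for each of these changes, ask a query that would detect it with probability at least $1/3$. It therefore makes at least $\frac13\binom r2=\Omega(t)$ queries in expectation.

For $b=\lfloor a/4\rfloor$, adding an edge $uv$ between two cliques of $G_b$ also keeps the graph in the class. Place $u$ at 1, $v$ at 2, and the remainders of their cliques at 0 and 3. There are $\binom b2r^2=\Omega(\min\{at,n^2\})$ such changes, and a pool detects at most $\binom k2$ of them. The same argument gives $\Omega(\min\{at,n^2\}/k^2)$. Since $a(n+t)\le2at$, the theorem follows. □

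## Appendix 2

**Proof of Lemma 8.** Let $t(x)$ be the size of the twin class of $x$ in $G$. Then
$$\sum_{x:\ t(x)\ge2}t(x)\le4\tau.$$
It suffices to distribute the sum in the lemma so that a vertex $x$ pays $O(t(x))$, and pays nothing if $t(x)=1$.

*Cells with $\sigma_X=0$.* The core consists of mutual twins. It has at least two vertices, and more than $s/6$. Let each of them pay $6s$. A vertex $x$ pays at most once per round, and only in rounds with $s<6t(x)$. The scales decrease geometrically, so it pays $O(t(x))$.

*Cells with $\sigma_X\ge1$.* Define the *level* of $X$ as the power of two $\rho$ with $\rho\le s/\sigma_X<2\rho$. Since $C\sigma_X\le\mu_X\le7\Delta s$, we have $\rho\ge256$.

Divide the rounds into a constant number of residue classes, so that different scales in one class differ by a factor of at least 1000. A *family* consists of the costly cells with a given level and a given residue class.

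We claim that the core $[u,v]$ of a cell $X$ contains more than $s/10$ vertices $x$ that satisfy $t(x)>\rho/100$ and belong to no later cell of the same family.

For such a later cell $X'$, of scale $s'\le s/1000$, let $W(X')$ be the union of its chunk and the neighboring chunks in its round. This is an interval with fewer than $9s'$ vertices. We discard three sets of core vertices.

1. *Vertices in an interval $W(X')$ that contains $u$ or $v$.* There are at most $18s/1000<s/50$ of these in the core.

2. *Vertices in an interval $W(X')$ that lies strictly between $u$ and $v$.* Such an interval contains neither end of the cluster, so $X'$ is inner. As $X'$ is costly and has level $\rho$,
$$|Y_{X'}|\ge C\sigma_{X'}>\frac{Cs'}{2\rho}>\frac{C\,|W(X')|}{18\rho}.$$
By the definition of $Y_{X'}$, each of its vertices is non-constant on $W(X')$, and so separates $u$ and $v$. Disjoint intervals $W(X')$ have disjoint sets $Y_{X'}$, by Lemma 1(a).

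   Every finite family of intervals has a disjoint subfamily covering at least half of its union: take alternate members of a minimal subcover. The union of our intervals therefore has at most $36\rho\sigma_X/C\le36s/C<s/50$ vertices.

3. *Vertices with $t(x)\le\rho/100$.* The core meets at most $\sigma_X+1\le2\sigma_X$ twin classes. So there are at most $2\sigma_X\rho/100\le s/50$ such vertices.

More than $s/6-3s/50>s/10$ vertices remain, as claimed. Let each of them pay $20\rho$. This covers $s^2/\sigma_X<2\rho s$.

Cells of one round are disjoint, and a paying vertex lies in no later cell of the family. Hence a vertex $x$ pays at most once per family, and only for levels $\rho<100\,t(x)$. Summing over these powers of two and over the residue classes gives $O(t(x))$. Since $\rho\ge256$, a vertex without twins never pays. □
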